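# Limits on the Privacy of Invariant Aggregation for Quadratic Clients via Spectral Reconstruction and Moment Hiding

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled federated learning (DFL) keeps one branch of each model on the device, which is expected to hinder data reconstruction. Two questions decide whether it does: 1) what the global models determine about one client, and 2) how many rounds an observer needs to extract it. We answer both for quadratic losses with $d$ shared parameters and $N$ fully participating clients. Each client has one private parameter and takes one gradient step per branch per round. The observer sees only the securely aggregated models.

Without noise, the private-branch statistics of a generic population are determined, up to order and sign, if and only if $N\le d(d-1)/2$. We find the required number of rounds to within $d+2$.

With Gaussian noise of level at least $1/d$, we study random clients with Gaussian couplings and arcsine-distributed curvatures, for $d\log d\lesssim N\le e^{cd}$. Recovering one client's coupling vector then takes $\exp(\Theta(N/d))$ rounds. The lower bound holds for every estimator, and the upper bound does not worsen as the noise grows. Sharing the complete model of the same population, with one local step, never reveals that vector.

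## 1 Introduction

DFL (Luo et al., 2022) splits each client model into an invariant branch, which is averaged, and a specific branch, which stays local. After stating their convergence theorem, Luo et al. list a privacy benefit: raw data should be harder to reconstruct from an incomplete model. This paper determines, for quadratic losses, how far that conclusion can be taken. It does not address the convergence rate.

The difficulty is that a private branch has memory. It responds to each broadcast, forgets it at a client-specific rate, and feeds what remains into later aggregates. Secure aggregation hides the terms of one sum, but terms with different decay rates can be separated over time. Consider bird classification with blue sky as the specific attribute. If the sky appears in only one of a client's photographs, the separated term reveals that photograph's features and label, up to sign (Section 4.2).

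**Spectral reconstruction** performs the separation. After a change of scale, the alternating update is a symmetric linear map. The global models reveal its eigenvalues and the directions of its projected eigenvectors. Orthogonality gives $d(d+1)/2$ equations for the $N+d$ missing lengths, and this produces a sharp threshold.

**Moment hiding** limits what any observer can do under noise. A run of $T$ rounds depends, up to a small error, on about $\log T$ matrix moments of the population. We show that $J$ such moments, even known exactly, carry only $O(Jd^2/N)$ nats about one random client. Recovering a $d$-dimensional vector therefore requires $J\gtrsim N/d$.

In the model of Section 3.1, the contributions are:

- A sharp generic identifiability threshold, $N\le d(d-1)/2$, with nearly matching bounds on the number of noiseless rounds.
- Upper and lower bounds of $\exp(\Theta(N/d))$ noisy rounds for the same random population, in the range of Theorem 3.4.
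- A separation showing that, on quadratic losses, withholding one parameter can expose a client whom complete sharing protects.

## 2 Related Work

**Partial personalization.** Pillutla et al. (2022) and Mishchenko et al. (2023) analyze the convergence of methods with private parameters. The latter also suggest a privacy benefit. Chai et al. (2021) recover ratings from consecutive updates in federated matrix factorization, but they observe an individual client's updates.

**Leakage under secure aggregation.** Known attacks use several resources: 1) **varying participation** (Lam et al., 2021); 2) **inconsistent models** sent by a malicious server (Pasquini et al., 2022); 3) **sparse ReLU activations and a data prior** (Marchand et al., 2023). Our attacks use none of these. Elkordy et al. (2023) bound leakage by treating the other clients as noise, an idea we borrow. Their bound grows linearly in $T$. In our different model the dependence is logarithmic.

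**System identification.** Our algorithms build on Prony's method, Ho and Kalman (1966), and ESPRIT (Roy and Kailath, 1989). Recovering lengths from directions is the frame scaling problem (Kutyniok et al., 2013; Cahill and Chen, 2013). Two works are closest to our noisy result. Vu et al. (2025) estimate the first aggregate coupling matrices of a partially observed symmetric system. Sun et al. (2023) show that realization algorithms are ill-conditioned when the state dimension greatly exceeds the input or output dimension, and they give superpolynomial Cramér–Rao bounds for unbiased pole estimation. We bound all estimators of an individual hidden component, even with known poles, and match the order of the exponent.

## 3 Reconstruction from Invariant Aggregation

### 3.1 Definition of the Reconstruction Problem

Write $u\in\mathbb R^d$ for the invariant branch and $v_k\in\mathbb R$ for the specific branch of client $k$. The losses are

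$$h_k(u,v)=\tfrac12u^\top A_ku+v\,b_k^\top u+\tfrac12c_kv^2-a_k^\top u-\ell_kv,$$

with $A_k$ symmetric. Training starts from a given $u^0$ and from $v_k^0=0$, and proceeds by

$$
\begin{aligned}
v_k^{t+1}&=v_k^t-\eta_s\,\partial_vh_k(u^t,v_k^t),\\
u^{t+1}&=u^t-\frac{\eta_c}{N}\sum_{k=1}^N\nabla_uh_k(u^t,v_k^{t+1})+\sigma\xi^t .
\end{aligned}\tag{1}
$$

The $\xi^t$ are independent, unobserved standard Gaussian vectors.

For $\sigma=0$, this is Algorithm 2 of Luo et al. with quadratic stand-ins for the mutual-information terms. A ridge penalty on $v$ is absorbed into $c_k$, and a proximal penalty centered at $u^t$ has zero gradient there. The optional diversity transferring step, which hands specific extractors to other clients, is switched off.

**Definition 3.1.** Let $A$ and $a$ be the averages of the $A_k$ and the $a_k$. An *instance* is the tuple $(A,a,(b_k,c_k,\ell_k)_{k\le N})$. It is *admissible* if

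$$0<\eta_sc_k<1,\qquad \eta_cA\prec I,\qquad S:=A-\frac1N\sum_k\frac{b_kb_k^\top}{c_k}\succ0 .$$

The *signature* of client $k$ is $(c_k,\pm(b_k,\ell_k))$. The observer knows $N,\eta_c,\eta_s$ and sees the *transcript* $u^0,\dots,u^T$.

Admissibility says that the joint objective is strongly convex and the steps are small. Reordering clients or replacing $v_k$ by $-v_k$ leaves the transcript unchanged. Signatures can therefore be recovered only as a multiset.

### 3.2 Framework

**Symmetric form.** Put $n=N+d$, $P=[I_d\ \ 0]$, and

$$\lambda_k=1-\eta_sc_k,\qquad \beta_k=\sqrt{\frac{\eta_c\eta_s\lambda_k}{N}}\,b_k,\qquad w_k^t=-\sqrt{\frac{\eta_c\lambda_k}{\eta_sN}}\,v_k^t .$$

Let $\beta$ have columns $\beta_k$, let $\Lambda=\operatorname{diag}(\lambda_k)$, and let $z^t=(u^t,w^t)$.

**Lemma 3.2.** *For $\sigma=0$, iteration (1) reads $z^{t+1}=Mz^t+q$, where*

$$M=\begin{pmatrix}D&\beta\\ \beta^\top&\Lambda\end{pmatrix},\qquad D=I-\eta_cA+\beta\Lambda^{-1}\beta^\top .$$

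*Admissible instances correspond diffeomorphically to pairs $(M,q)$ in which $q\in\mathbb R^n$, the matrix $M$ is symmetric with diagonal lower block, and $0\prec M\prec I$.*

Write $M=Q\operatorname{diag}(\theta)Q^\top$ with $Q$ orthogonal. Let $U_i$ be the columns of $PQ$, and let $\alpha=Q^\top(z^1-z^0)$. Then

$$\Delta^t:=u^{t+1}-u^t=\sum_{i=1}^n\theta_i^t\alpha_iU_i,\qquad \sum_{i=1}^nU_iU_i^\top=I_d.\tag{2}$$

> **Algorithm A: noiseless reconstruction.** Let $r=\lceil n/d\rceil$.
>
> **Step 1.** Solve $\Delta^{t+n}+\sum_{j<n}\pi_j\Delta^{t+j}=0$, $0\le t<r$, for scalars $\pi_j$. Let $\theta_i$ be the roots of $x^n+\sum_j\pi_jx^j$.
>
> **Step 2.** Solve $\Delta^t=\sum_i\theta_i^tW_i$, $0\le t<n$, for vectors $W_i$.
>
> **Step 3.** Solve $\sum_i\rho_iW_iW_i^\top=I$. Set $U_i=\rho_i^{1/2}W_i$ and $\alpha_i=\rho_i^{-1/2}$.
>
> **Step 4.** Complete $[U_1\cdots U_n]$ to an orthogonal $Q$ for which $M=Q\operatorname{diag}(\theta)Q^\top$ has diagonal lower block. Return $M$ and $q=(I-M)z^0+Q\alpha$.

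Its correctness rests on three conditions:

- **(G1)** The $dr\times n$ matrix with columns $(\Delta^j,\dots,\Delta^{j+r-1})$, $0\le j<n$, has rank $n$.
- **(G2)** The matrices $PM^jP^\top$, $0\le j<n$, are linearly independent.
- **(G3)** The $\lambda_k$ are distinct.

**Memory form.** For $\eta_c=\eta_s=1$, eliminating the private variables from (1) gives

$$u^{t+1}=(I-A)u^t+a+\sum_{j=0}^t(F_ju^{t-j}-f_j)+\sigma\xi^t,\tag{3}$$

where

$$F_j=\frac1N\sum_k\lambda_k^jb_kb_k^\top,\qquad f_j=\frac1N\sum_k\lambda_k^j\ell_kb_k .$$

> **Algorithm B: noisy reconstruction.** The parameters are integers $J$ and $L>2J$.
>
> **Step 1.** On the second half of the transcript, regress $u^{t+1}$ on a constant and $u^t,\dots,u^{t-L+1}$. For $j\ge1$, let $\hat F_j$ be the symmetrized coefficient of $u^{t-j}$.
>
> **Step 2.** Form the block matrices $\hat H_0=(\hat F_{i+j+1})_{0\le i,j<J}$ and $\hat H_1=(\hat F_{i+j+2})_{0\le i,j<J}$. Let $R=E\Omega^{-1/2}$, where $(E,\Omega)$ are the top $N$ eigenpairs of $\hat H_0$.
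>
> **Step 3.** For each unit eigenpair $(\hat\lambda_k,o_k)$ of $R^\top\hat H_1R$, return $\hat c_k=1-\hat\lambda_k$. Return as $\hat b_k$ the first block of $\sqrt{N/\hat\lambda_k}\,\hat H_0Ro_k$.

### 3.3 Reconstruction Analysis

We consider two settings.

**1. Exact observation.** Here $\sigma=0$, and $u^0,\eta_c,\eta_s$ are fixed. "Almost every" refers to Lebesgue measure on admissible instances.

**2. Noisy observation of a random population.** Here $\sigma>0$, $\eta_c=\eta_s=1$, $u^0=0$, $A_k=I/2$ and $a_k=0$. The remaining coefficients are

$$c_k=\tfrac12+\tfrac14\cos\varphi_k,\qquad (b_k,\ell_k)=\frac{g_k}{5\sqrt d},$$

where all $\varphi_k\sim\mathrm{Unif}[0,\pi]$ and $g_k\sim\mathcal N(0,I_{d+1})$ are independent. The *score* of a unit-vector estimator $\hat x$ is $\mathbb E[\langle\hat x,b_1\rangle^2/|b_1|^2]$. Blind guessing scores $1/d$.

**Theorem 3.3 (Client threshold).** *In Setting 1, the following hold for almost every admissible instance.*

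*(a) If $N\le d(d-1)/2$, then $T=N+d+\lceil N/d\rceil+1$ rounds determine $A$, $a$ and the multiset of signatures among all admissible instances. Algorithm A computes them.*

*(b) If $N>d(d-1)/2$, a continuum of admissible instances with pairwise different multisets $\{(c_k,b_kb_k^\top)\}$ produce the same infinite transcript.*

*(c) If $T<N+2N/d$, then $T$ rounds do not determine the multiset of signatures.*

**Theorem 3.4 (Round complexity under noise).** *There are absolute constants $C,C_0$ such that the following hold in Setting 2 whenever $N\ge2$ and $d\ge C_0\log N$.*

*(a) Let $0<\varepsilon<1$ and*

$$T\ge(Nd/\varepsilon)^Ce^{CN/d}+C\log(1+1/\sigma).$$

*For suitable $J$ and $L$, Algorithm B recovers all pairs $(c_k,\pm b_k)$ within $\varepsilon$, up to order, with probability at least $0.9$.*

*(b) For every $T\ge1$, every estimator that uses the transcript and all of $c_1,\dots,c_N$ has score at most*

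$$C\left(\frac dN\log\big(dT(1+1/\sigma)\big)+\frac1d\right).$$

*(c) Suppose also that $\sigma\ge1/d$ and $N\ge C_0d\log d$. The least number of rounds with which an observer who knows $c_1$ can score $1/2$ is $\exp(\Theta(N/d))$.*

The proofs are in Appendix A. Theorem 3.3(b) excludes exact recovery of the whole list, but it does not exclude partial leakage. Theorem 3.4(b) is a quantitative guarantee for an individual client.

Two features of Theorem 3.4 deserve comment. 1) For $N=O(d)$, polynomially many rounds suffice however large the noise is, because the noise itself excites the private branches. Updates in (1) are not clipped, so this does not conflict with differential privacy. 2) A score of $1/2$ requires $\log(dT(1+1/\sigma))\gtrsim N/d$. For large $N/d$, any attack on this population needs exponentially many rounds or exponentially small noise.

## 4 Consequences

The results in this section are analytical. No experiments were run.

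### 4.1 Clarification

The leakage is caused by the private branch. To see this, compare with FedAvg on the complete vector $(u,v)$, using $\tau$ local gradient steps of size $\eta$ and any noise level $\sigma\ge0$. Call a quadratic loss *regular* if $0\prec\eta\nabla^2h\prec I$.

**Proposition 4.1 (Complete sharing).**

*(a) Suppose all losses are regular, the matrices $(I-\eta\nabla^2h_k)^\tau$ for $k\ge2$ have spectra in $[\delta,1-\delta]$, and $N-1\ge1/\delta$. Any replacement of $h_1$ by a regular loss can be offset by regular replacements of the other losses, leaving the infinite transcript unchanged.*

*(b) For the population of Setting 2 and $\tau=1$, every estimator has score $O(1/N+1/d)$. This holds even given the infinite transcript and all $c_k$.*

For example, take $N=d$ large and $\sigma=1$. Complete sharing keeps the score at $O(1/d)$ forever. With one private scalar, an observer who knows $c_1$ scores above $1/2$ after polynomially many rounds.

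### 4.2 Application

**Raw records.** For $h_k=\frac12|X_ku+s_kv-y_k|^2$, we have $b_k=X_k^\top s_k$, $c_k=|s_k|^2$ and $\ell_k=s_k^\top y_k$. Suppose each client's specific attribute is nonzero on exactly one record $(x,y)$. Then

$$\pm(x,y)=(b_k,\ell_k)/\sqrt{c_k}.$$

If the other records number at least $d$ in total, the polynomial map from data to instances has a generically surjective differential. Preimages of null sets are then null. So, for $N\le d(d-1)/2$, Theorem 3.3(a) recovers one raw record per client, up to sign, for almost every admissible dataset of this form.

**Nonquadratic losses.** The noiseless mechanism persists near a nondegenerate minimizer. We use Poincaré's linearization theorem (Arnold, 1988). Suppose the Jacobian of an analytic map at a fixed point is diagonalizable with eigenvalues in $(0,1)$. Suppose also that they are *nonresonant*: none is a product of two or more of them, with repetitions allowed. Then the map is locally analytically conjugate to its Jacobian.

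**Proposition 4.2.** *Let the $h_k$ be real-analytic, and let (1) with $\sigma=0$ converge. Suppose that the second derivatives at the limit are admissible, and that their matrix $M$ is nonresonant and satisfies (G2) and (G3). Suppose also that no eigen-coordinate of the run vanishes in the linearizing chart. Then the infinite transcript determines the multiset $\{(\partial_v^2h_k,\pm\nabla_u\partial_vh_k)\}$ at the limit, among runs satisfying these hypotheses.*

## 5 Conclusion

For quadratic clients with one private parameter, the exact global models generically identify every signature precisely up to $d(d-1)/2$ clients. In the noisy random model, and in the stated range, protection lasts for $\exp(\Theta(N/d))$ rounds. Incompleteness of the shared model therefore cannot give a general privacy advantage.

The attacks rely on memory. If every private problem is solved exactly, the transcript depends only on the pooled objective $\frac1N\sum_k\min_vh_k(\cdot,v)$. Clipping, client sampling, several shared steps per round, neural mutual-information estimators and other curvature distributions are not covered here.

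## Appendix A

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The constant $C_0$ is chosen last.

### A.1 Proof of Lemma 3.2

Substitute $v_k^{t+1}=\lambda_kv_k^t-\eta_s(b_k^\top u^t-\ell_k)$ into the shared update and rescale. This gives the stated $M$, with

$$q=\left(\eta_ca-\frac{\eta_c\eta_s}{N}\sum_k\ell_kb_k,\ \ \Big(-\sqrt{\eta_c\eta_s\lambda_k/N}\,\ell_k\Big)_k\right).$$

For $0<\lambda_k<1$, the Schur complements of the lower blocks of $M$ and $I-M$ are

$$D-\beta\Lambda^{-1}\beta^\top=I-\eta_cA,\qquad I-D-\beta(I-\Lambda)^{-1}\beta^\top=\eta_cS.$$

Hence admissibility is equivalent to $0\prec M\prec I$. The formulas can be inverted smoothly for $c_k,b_k,A,\ell_k,a$, in that order. ∎

### A.2 Proof of Theorem 3.3

**Realization.** Any $\theta\in(0,1)^n$, any $\alpha\in\mathbb R^n$ and any $U_i$ with $\sum_iU_iU_i^\top=I$ arise in (2) from an admissible instance. To see this, add $N$ orthonormal rows to $[U_1\cdots U_n]$ to obtain an orthogonal $Q$. Rotate the added rows so that $Q\operatorname{diag}(\theta)Q^\top$ has diagonal lower block. Then apply Step 4 and Lemma 3.2.

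**Genericity.** Each of (G1)–(G3) fails only on an algebraic subset of the linear space of pairs $(M,q)$. It therefore suffices to exhibit one instance satisfying each. This is immediate for (G3).

For (G1), take distinct $\theta_i$ and all $\alpha_i=1$. Split the indices into $d$ groups of sizes $1\le n_j\le r$, and set $U_i=e_j/\sqrt{n_j}$ in group $j$. The vectors $(\theta_i^tU_i)_{t<r}$ form $d$ separate Vandermonde blocks, so they are independent. The matrix in (G1) is the matrix of these vectors times an invertible Vandermonde matrix. This works for every $N$.

For (G2), observe that $PM^jP^\top=\sum_i\theta_i^jU_iU_i^\top$. Thus (G2) holds exactly when the $\theta_i$ are distinct and the $U_iU_i^\top$ are independent. The inequality $N\le d(d-1)/2$ means $n\le d(d+1)/2$. In that case choose $n$ vectors $x_i$ consisting of all $e_j$ and some of the $e_j+e_l$ with $j<l$. Their outer products are independent, and so are those of $U_i=(\sum_lx_lx_l^\top)^{-1/2}x_i$.

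**Part (a).** Assume (G1)–(G3). Algorithm A uses $n+r=N+d+\lceil N/d\rceil+1$ rounds. Consider any admissible instance with the observed transcript.

By Cayley–Hamilton, its characteristic polynomial solves Step 1, and (G1) makes the solution unique. Its eigenvalues are thus the distinct numbers $\theta_i$. Step 2 then determines $W_i=\alpha_iU_i$.

In the true instance, (G1) forces every $W_i\ne0$, and (G2) makes the $W_iW_i^\top$ independent. By (2), the unique solution of Step 3 is therefore $\rho_i=\alpha_i^{-2}$. Orienting the eigenvectors so that $\alpha_i>0$ determines both $\alpha$ and $PQ$.

Two orthogonal completions of $PQ$ differ by a left factor $\operatorname{diag}(I,O)$. If both give a diagonal lower block, (G3) forces $O$ to be a signed permutation. Since $z^0=(u^0,0)$, the same factor acts on $q$. It only reorders clients and changes the signs of pairs $(b_k,\ell_k)$.

**Part (b).** Assume (G1), so that the $\theta_i$ are distinct and the $U_i$ are nonzero. Since $n>d(d+1)/2$, there is $\nu\ne0$ with $\sum_i\nu_iU_iU_i^\top=0$. For small $|s|$, set

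$$U_i(s)=\sqrt{1+s\nu_i}\,U_i,\qquad \alpha_i(s)=\alpha_i/\sqrt{1+s\nu_i}.$$

Realization gives admissible instances with matrices $M_s$. By (2), they all have the same infinite transcript.

Suppose $s$ and $s'$ give the same multiset $\{(c_k,b_kb_k^\top)\}$. After a signed permutation, $M_s-M_{s'}=\operatorname{diag}(X,0)$, where

$$X=(s-s')\sum_i\theta_i\nu_iU_iU_i^\top.$$

Let $x$ and $x'$ be eigenvectors of $M_s$ and $M_{s'}$ for $\theta_i$. Symmetry gives $x'^\top(M_s-M_{s'})x=0$. Their first blocks are nonzero multiples of $U_i$, so $U_i^\top XU_i=0$ for every $i$.

The formula for $X$ now gives $\|X\|_F^2=0$, so $M_s=M_{s'}$. The shared blocks of their spectral projectors, $(1+s\nu_i)U_iU_i^\top$ and $(1+s'\nu_i)U_iU_i^\top$, must then agree. Hence $s=s'$.

**Part (c).** Fix $A$ and $a$. The transcript is a polynomial map from $N(d+2)$ client parameters to $\mathbb R^{dT}$, and $dT<N(d+2)$. Almost everywhere, its Jacobian has locally constant rank. By the constant rank theorem, the fiber through such a point contains a curve. Only finitely many points on that curve share a given multiset of signatures. Fubini's theorem completes the proof. ∎

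### A.3 Proof of Theorem 3.4(a)

Let $\mathcal E$ be the event that $|g_k|\le\frac54\sqrt d$ for all $k$. It fails with probability at most $Ne^{-cd}$. Since $\lambda_k\in[\frac14,\frac34]$, on $\mathcal E$ we have

$$\|F_j\|,\ |f_j|\le\tfrac1{16}(3/4)^j.\tag{4}$$

Put $\Phi_0=I/2+F_0$, and $\Phi_j=F_j$ for $j\ge1$. Then $\sum_j\|\Phi_j\|\le3/4$.

**Step 1: a well-spread population.** Divide $[0,\pi]$ into $J=\lceil5248N/d\rceil$ equal cells. The *window* of a cell consists of the cells at index distance at most 20. Its expected number of clients is at most $41N/J\le d/128$. By Chernoff's bound, all windows contain at most $d/64$ clients, except with probability $Je^{-cd}$.

The singular values of a standard Gaussian $d\times m$ matrix with $m\le d$ lie in $\sqrt d\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt d/8$. Except with probability $CJe^{-cd}$, the vectors $b_k$ in each window form a matrix with singular values in $[\frac18,\frac14]$.

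For $k\ne l$ we also have $\Pr(|c_k-c_l|\le\gamma)\le C\sqrt\gamma$. With $\gamma=(Nd)^{-6}$, all curvatures are therefore $\gamma$-separated, except with probability $C/d^3$. Fix a population with these properties and in $\mathcal E$.

**Step 2: conditioning.** Let $V\in\mathbb R^{dJ\times N}$ have columns $\sqrt{\lambda_k/N}\,(\lambda_k^jb_k)_{j<J}$. Then $\|V\|\le\|V\|_F\le1$. We claim that

$$s:=\sigma_{\min}(V)\ge\frac{13^{-J}}{80\sqrt{NJ}}.\tag{5}$$

Given $x\in\mathbb R^N$, put $y_k=\sqrt{\lambda_k/N}\,x_k$. Choose the cell on which $y$ has the largest Euclidean norm $\mu$, and let $\varphi_*$ be its center. Then $\mu\ge|x|/(2\sqrt{NJ})$. Using the Fejér kernel, define

$$K(t)=\left(\frac{\sin(Jt/2)}{J\sin(t/2)}\right)^2,\qquad \psi(\varphi)=K(\varphi-\varphi_*)+K(\varphi+\varphi_*).$$

On the chosen cell, $\psi\ge8/\pi^2>0.8$. For $|t|\le\pi$ we have $K(t)\le\pi^2/(Jt)^2$. The distance from $\varphi+\varphi_*$ to $2\pi\mathbb Z$ is at least $|\varphi-\varphi_*|$. Hence $0\le\psi\le2/(i-\frac12)^2$ on cells at index distance $i\ge1$.

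Use the lower singular value bound on the chosen window and the upper bound on each remaining cell. This gives

$$\Big|\sum_k\psi(\varphi_k)y_kb_k\Big|\ge\frac{\mu}{10}-\frac\mu4\sum_{i\ge21}\frac{4}{(i-\frac12)^2}\ge\frac\mu{20}.$$

The function $\psi$ is a combination of $\cos j\varphi$, $j<J$, whose coefficients have absolute sum at most 2. Moreover, $\cos j\varphi=T_j(2-4\lambda)$ for the Chebyshev polynomial $T_j$. By the Chebyshev recurrence, the coefficients of this polynomial in $\lambda$ have absolute sum at most $13^j$. The left side above is therefore at most $2\cdot13^J|Vx|$, which proves (5).

**Step 3: regression.** Extend the noise to negative times. Since $\sum_j\|\Phi_j\|\le3/4$, the equation

$$x^{t+1}=\sum_{j\ge0}\Phi_jx^{t-j}+\sigma\xi^t$$

has a causal stationary Gaussian solution. On the unit circle, the filter $I-\sum_j\Phi_j\zeta^{j+1}$ has singular values in $[\frac14,\frac74]$. Every stack of values of $x$ at distinct times thus has covariance between $\sigma^2I/4$ and $16\sigma^2I$.

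Let $u^*$ solve $u^*=\sum_j(\Phi_ju^*-f_j)$. Then $|u^*|\le1$. By (3) and (4), the difference $\epsilon^t=u^t-u^*-x^t$ satisfies $\epsilon^{t+1}=\sum_{j\le t}\Phi_j\epsilon^{t-j}$ up to a term of $L^2$ norm at most $C(1+\sigma\sqrt d)(3/4)^t$. Since $\sum_j\|\Phi_j\|\,0.9^{-j-1}<0.98$, induction gives

$$\|\epsilon^t\|_{L^2}\le C(1+\sigma\sqrt d)\,0.9^t.$$

If $T\ge4L+C\log(d(1+1/\sigma))$, this is at most $\sigma/\sqrt T$ at every time used in the regression.

By the Gaussian fourth-moment formula and Parseval's identity, each entry of the centered empirical covariance of $(x^{t+1},\dots,x^{t-L+1})$ has mean squared error $O(\sigma^4/T)$. Centering removes $u^*$. Adding the transient and applying Markov's inequality, the observed covariance has operator-norm error at most $C\sigma^2dL/\sqrt T$ with probability at least $0.99$.

The omitted lags contribute at most $C\sigma^2(3/4)^L$ to the population normal equations. When $dL/\sqrt T$ is small, inverting the covariance gives

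$$\max_{1\le j\le2J}\|\hat F_j-F_j\|\le C\big(dL/\sqrt T+(3/4)^L\big).\tag{6}$$

The factors $\sigma^2$ have cancelled.

**Step 4: separating the clients.** The exact block matrices are $H_0=VV^\top$ and $H_1=V\Lambda V^\top$. Suppose both estimates have error at most $\delta\le cs^2\gamma$. Weyl's inequality gives $\|R\|^2\le2/s^2$.

Since $R^\top\hat H_0R=I$, the square matrix $Y=R^\top V$ satisfies $YY^\top=I+O(\delta/s^2)$. It is therefore within $O(\delta/s^2)$ of an orthogonal matrix $O_*$, and

$$R^\top\hat H_1R=O_*\Lambda O_*^\top+O(\delta/s^2).$$

By the Weyl and Davis–Kahan inequalities, after reordering,

$$|\hat\lambda_k-\lambda_k|\le C\delta/s^2,\qquad o_k=\pm O_*e_k+O\big(\delta/(s^2\gamma)\big).$$

Consequently $\hat H_0Ro_k=VY^\top o_k+O(\delta/s)=\pm Ve_k+O(\delta/(s^2\gamma))$. The error in $\hat b_k$ is thus $O(\sqrt N\delta/(s^2\gamma))$.

Choose $\delta=c\varepsilon s_0^2\gamma/\sqrt N$, where $s_0$ is the right side of (5). All errors are then below $\varepsilon$, and the curvature errors are below $\gamma/2$. The error of a block matrix is at most $J$ times the bound (6). It therefore suffices to take

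$$L=2J+\lceil C\log(J/\delta)\rceil,\qquad T\ge C(dLJ/\delta)^2+C\log(1+1/\sigma).$$

The hypothesis on $T$ implies this bound. For large $C_0$, the total failure probability is below $0.1$. ∎

### A.4 Proof of Theorem 3.4(b) and (c)

**Step 1: reduction to moments.** Now set $J=\lceil C\log(dT(1+1/\sigma))\rceil$. We may assume $N\ge16J(d+2)$, since otherwise the claimed bound exceeds 1. Define a truncated process by deleting the terms with $j\ge J$ from (3).

On $\mathcal E$, induction using (4) gives $\|u^t\|_{L^2}\le1+4\sigma\sqrt d$. For a fixed population in $\mathcal E$, the chain rule for relative entropy yields

$$
\begin{aligned}
\mathrm{KL}(\text{true}\,\|\,\text{truncated})
&=\frac1{2\sigma^2}\sum_{t<T}\mathbb E\Big|\sum_{j=J}^t(F_ju^{t-j}-f_j)\Big|^2\\
&\le CT(d+\sigma^{-2})(3/4)^{2J}\le d^{-2}.
\end{aligned}
$$

By Pinsker's inequality, truncation changes the score by at most $1/d+\Pr(\mathcal E^c)\le2/d$.

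Each $\lambda_k^j$ is a fixed combination of $\cos i\varphi_k$, $i\le j$. The truncated process therefore depends on the population only through

$$Z=(Z_j)_{j<J},\qquad Z_j=\sum_k\cos(j\varphi_k)\,g_kg_k^\top.$$

It remains to bound the score of an estimator that is given $Z$ and all the angles.

**Step 2: half of the clients serve as noise.** Let $\mathcal A$ consist of the first $\lfloor N/2\rfloor$ clients and $\mathcal B$ of the rest. Divide $[0,\pi]$ into $J$ equal cells, and put $m=\lceil N/(4J)\rceil\ge4(d+2)$. By Chernoff's bound, every cell contains at least $m$ clients of $\mathcal B$, except with probability $Je^{-N/(16J)}\le1/d$.

Condition on any assignment of $\mathcal B$ to cells that has this property. Select $m$ disjoint groups in $\mathcal B$, each containing one client per cell. The angles remain independent and uniform within their cells. For group $r$, let $\Gamma_r$ be the $J\times J$ matrix $(\cos j\varphi_k)$, with $k$ in the group and $j<J$. It is almost surely invertible.

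Give the symmetric $(d+1)\times(d+1)$ matrices the Frobenius inner product. Their dimension is $p=(d+1)(d+2)/2$. Let $Z^{\mathcal B}$ be the contribution of $\mathcal B$ to $Z$, and write $\mathsf h$ for differential entropy. For fixed angles, independence of the $g_k$ gives

$$\sum_{k\in\mathcal A}I(g_k;Z)\le I(g_{\mathcal A};Z)=\mathsf h(Z)-\mathsf h(Z^{\mathcal B}).\tag{7}$$

Each standard orthonormal coordinate of $Z$ has variance at most $2N$. Hence

$$\mathsf h(Z)\le\tfrac{Jp}2\log(4\pi eN).\tag{8}$$

**Step 3: the entropy of the noise.** We first prove that

$$\int\det(I+4Y^2)^{-m/4}\,dY\le(2\pi/m)^{p/2},\tag{9}$$

where the integral is over symmetric matrices. In eigenvalue coordinates, Lebesgue measure is $\kappa\prod_{i<l}|y_i-y_l|\,dy$, where $\kappa$ depends only on $d$. Substituting $y_i=\tan t_i$ gives

$$
\begin{aligned}
\int\det(I+Y^2)^{-m/4}dY
&=\kappa\int_{|t_i|<\pi/2}\prod_{i<l}|\sin(t_i-t_l)|\prod_i(\cos t_i)^{m/2-d-2}\,dt\\
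&\le\kappa\int_{\mathbb R^{d+1}}\prod_{i<l}|t_i-t_l|\,e^{-m|t|^2/8}\,dt\\
&=\int e^{-m\|Y\|_F^2/8}\,dY=(8\pi/m)^{p/2}.
\end{aligned}
$$

We used $m/2-d-2\ge m/4$ and $\cos t\le e^{-t^2/2}$. Rescaling $Y$ proves (9).

For symmetric matrices $Y_0,\dots,Y_{J-1}$, put $Y(\varphi)=\sum_j\cos(j\varphi)Y_j$. The characteristic function $\chi$ of $Z^{\mathcal B}$ satisfies

$$|\chi(Y_0,\dots,Y_{J-1})|=\prod_{k\in\mathcal B}\det\big(I+4Y(\varphi_k)^2\big)^{-1/4}.$$

Discard the clients outside the $m$ groups, whose factors are at most 1. Apply Hölder's inequality with exponent $m$ to the groups, as in Ball's (1986) Fourier bound for densities. In the integral for group $r$, change variables to the $J$ matrices $Y(\varphi_k)$. The Jacobian is $|\det\Gamma_r|^p$, so (9) gives

$$\int|\chi|\le(2\pi/m)^{Jp/2}\prod_{r=1}^m|\det\Gamma_r|^{-p/m}.$$

By Fourier inversion, $Z^{\mathcal B}$ has a density bounded by $(2\pi)^{-Jp}\int|\chi|$. In particular, the entropies in (7) are finite, and

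$$\mathsf h(Z^{\mathcal B})\ge\tfrac{Jp}2\log(2\pi m)+\frac pm\sum_r\log|\det\Gamma_r|.\tag{10}$$

**Step 4: averaging the determinants.** Put $\mathcal L(\varphi,\varphi')=\log|2\cos\varphi-2\cos\varphi'|$. Number the angles of one group by their cells. The Vandermonde formula gives

$$\log|\det\Gamma_r|=\sum_{i<l}\mathcal L(\varphi_i,\varphi_l)-(J-1)\log2.$$

The integral of $\mathcal L$ over $[0,\pi]^2$ is zero. This follows from the factorization

$$|2\cos\varphi-2\cos\varphi'|=|1-e^{\mathrm i(\varphi+\varphi')}|\,|1-e^{\mathrm i(\varphi-\varphi')}|$$

and the fact that $\log|1-e^{\mathrm it}|$ has mean zero on the circle.

The averages of $\mathcal L$ over the $J^2$ ordered pairs of cells therefore sum to zero. Each diagonal average is at most $\log(2\pi/J)$. So the averages with $i<l$ sum to at least $\frac J2\log\frac J{2\pi}$, and

$$\mathbb E\log|\det\Gamma_r|\ge\tfrac J2\log\tfrac{J}{8\pi}.\tag{11}$$

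Average (7) over the angles and apply (8), (10) and (11). The clients in $\mathcal A$ are exchangeable, and $g_1$ is independent of the angles. Thus

$$\lfloor N/2\rfloor\,I(g_1;Z,\varphi)\le\frac{Jp}2\log\frac{16\pi eN}{mJ}\le4Jp.$$

It follows that $I(g_1;Z,\varphi)\le CJd^2/N$.

**Step 5: from information to score.** Let $G$ consist of the first $d$ coordinates of $g_1$. For a unit vector $x$ independent of $G$, we have $\mathbb Ee^{\langle x,G\rangle^2/4}=\sqrt2$. The Donsker–Varadhan and data processing inequalities give

$$\mathbb E\langle\hat x,G\rangle^2\le4I(g_1;Z,\varphi)+2\log2.$$

Also,

$$\text{score}\le\tfrac2d\,\mathbb E\langle\hat x,G\rangle^2+\Pr(|G|^2<d/2),\tag{12}$$

and the last probability is at most $e^{-d/16}$. Adding the errors from Steps 1 and 2 bounds the score by $C(Jd/N+1/d)$. This proves (b).

**Part (c).** For large $C_0$, part (b) shows that a score of $1/2$ requires $\log T\ge cN/d-\log(d(1+d))$. Since $N\ge C_0d\log d$, the right side is $\Omega(N/d)$.

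Conversely, apply (a) with $\varepsilon=1/100$. Select the output whose curvature is nearest to $c_1$, and normalize its vector. On the success event in A.3, this selects client 1, and $|b_1|\ge1/8$. The score therefore exceeds $1/2$. Since $\log(Nd)=O(N/d)$ in this range, $e^{O(N/d)}$ rounds suffice. ∎

### A.5 Proofs for Section 4

**Proposition 4.1(a).** Client $k$ applies an affine map $\omega\mapsto E_k\omega+r_k$, where $E_k=(I-\eta\nabla^2h_k)^\tau$ and $r_k=(I-E_k)\arg\min h_k$. Up to additive constants, this is a bijection between regular losses and pairs with $0\prec E_k\prec I$ and $r_k$ arbitrary.

Replace $(E_1,r_1)$ by $(E_1',r_1')$, and add $(E_1-E_1',\,r_1-r_1')/(N-1)$ to every other pair. Since $\|E_1-E_1'\|<1$, all losses remain regular. The averaged map is unchanged. ∎

**Proposition 4.1(b).** The transcript depends on the $g_k$ only through their sum. Given that sum, $G$ has covariance at most $I$, and its conditional mean has expected squared norm $d/N$. Hence $\mathbb E\langle\hat x,G\rangle^2\le1+d/N$. Now apply (12). ∎

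**Proposition 4.2.** After rescaling, the Jacobian at the limit is $M$. For large $t_0$, Poincaré's theorem gives an absolutely convergent expansion over multi-indices,

$$u^{t_0+t}-u^\infty=\sum_{|\nu|\ge1}W_\nu(\theta^\nu)^t\qquad(t\ge0).$$

By the hypothesis on the chart, the coefficients of degree one are nonzero multiples of the $U_i$.

The bases $\theta^\nu$ accumulate only at zero. Merge equal bases and repeatedly remove the dominant exponential. This determines every base with a nonzero coefficient, together with the direction of that coefficient. By nonresonance, the $\theta_i$ are exactly the observed bases that are not products of two or more observed bases, and nothing is merged with them.

The transcript thus determines every $\theta_i$ and a nonzero multiple of every $U_i$. As in A.2, conditions (G2) and (G3) then determine $M$ up to a signed permutation of the private coordinates. Lemma 3.2 gives the stated derivatives. ∎
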